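\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathbf{Q}}

\title{Limits of Uncoupled Learning in State-based Games\\ with Irreversible Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoupled learning is studied in state-based games where some recurrent classes of the state contain no recurrent state equilibrium. An algorithm is measured by the worst-case ratio of its convergence probability to the probability with which a central controller can reach a recurrent class containing an equilibrium. The agents know the transition function, recall the whole history and randomize independently. The recurrent classes may be arbitrarily large.

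If every policy leaves the transient states in bounded expected time, it is proved that payoffs are of no use for choosing the class, in the worst case. Ratio one is then attainable exactly when the actions have no influence on the distribution of the class entered. Next, fix $n\ge2$ agents with $k\ge2$ actions each, and consider games with at most $M$ transient states and self-loop probabilities at least $\delta$. The best ratio has order $M^{-n}$ for $\delta=0$ and equals $1/((k^n-1)M+1)$ for $1-k^{1-n}\le\delta<1$. A sharp threshold lies in between. The ratio has order $1/M$ if the entropy of a geometric holding time with parameter $\delta$ is above $(n-1)\ln k$, and it is smaller by a power of $M$ if that entropy is below $(n-1)\ln k$.
\end{abstract}

\section{Introduction}

In game-theoretic control, local rules are expected to bring a group of agents to an equilibrium although no agent knows the objectives of the others. For repeated normal form games the power of such uncoupled rules is well understood. Two periods of recall suffice to reach a pure Nash equilibrium almost surely whenever one exists \cite{hm06}, and the least recall for randomized rules is known for every size of game \cite{jlsw}. The time needed can be exponential in the number of agents \cite{hm10}. In this setting a wrong move only causes delay.

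State-based games \cite{marden} add a state that is moved by the actions, and the role of Nash equilibrium is taken by the recurrent state equilibrium (RSE). Li, Xing, He and Cheng \cite{lxhc} designed a two-memory uncoupled algorithm for these games. It converges almost surely if every recurrent class of the state contains an RSE and the states have self-loops. They also ruled out a universal algorithm, by means of a game with a closed set of states containing no RSE. From that set, however, a central controller fails too. The intermediate case, where an equilibrium can be reached but can also be lost for good, is covered by neither result. This paper determines how much uncoupled learning can achieve in that case.

We compare the convergence probability of an algorithm with the probability with which a central controller can reach a recurrent class containing an RSE. The worst-case ratio, over all payoffs and over recurrent classes of any size, is called the guarantee. If the transition function is unknown, as in \cite{lxhc}, every algorithm with the convergence property proved there has guarantee zero (Proposition~\ref{prp:unknown}). We therefore give the agents the transition function and unlimited memory, while their payoffs and random choices stay private. There are two main results.

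The first concerns dynamics that must leave the transient states in bounded expected time. For each such dynamics, the best guarantee is that of choosing the recurrent class without looking at the payoffs (Theorem~\ref{thm:blind}). Hence guarantee one is possible if and only if the actions do not affect the distribution of the class entered. In \cite[Section 4.2]{lxhc} the lack of a universal algorithm is attributed to the state being uncontrollable. Once hopeless initial states are discounted, the obstacle turns out to be control over the state.

The second result (Theorem~\ref{thm:main}) concerns all games with $n$ agents, $k$ actions per agent, at most $M$ transient states and self-loop probabilities at least $\delta$. However slowly the state moves, no guarantee exceeds $1/((k^n-1)M+1)$, and this value is attained when $\delta\ge1-k^{1-n}$. For fixed $n,k$ and $\delta=0$ the order drops to $M^{-n}$. Self-loops help because holding times are random and seen by all, so they can serve as a shared coin. We find the exact value of $\delta$ at which this coin restores the order $1/M$. For two agents with two actions it is about $0.227$.

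Several ingredients come from earlier work. Communication lower bounds were applied to learning in games in \cite{cs04,hm10}, where they bound the time to equilibrium. Here they bound the probability of ever reaching it, through an estimate modelled on the lower bounds for set disjointness \cite{bfs,bjks}. The danger of irreversible moves under unknown dynamics is familiar in reinforcement learning \cite{ma12}. The loss that a team suffers from private randomization against an adversary is studied in \cite{dicey,team}, without private payoffs. Our algorithms use barycentric spanners \cite{ak08}, which were used to build policy covers in \cite{gmr}. That entropy measures what a random source can simulate is a classical principle \cite{hv93}, applied to repeated games in \cite{gv02}. We need, and prove, a causal version in which every trajectory keeps a constant fraction of its probability.

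Section 2 fixes the model. Section 3 treats the existence of universal algorithms, Section 4 the best guarantee, and Section 5 concludes. The proofs of the two main theorems are in the Appendix.

\section{Preliminaries}

\subsection{State-based games}

\begin{dfn}[State-based game \cite{marden}]
A game $\G=\{N,\{A_i\},\{c_i\},X,P\}$ consists of agents $N=\{1,\dots,n\}$, action sets $A_i$ with product $A$, a finite state set $X$, payoffs $c_i:A\times X\to\mathbb R$, and probabilities $P(a;x,y)$ of moving from $x$ to $y$ under the joint action $a$.
\end{dfn}

Throughout, $n\ge2$ and $A_i=\{1,\dots,k\}$ with $k\ge2$. We write $\one=(1,\dots,1)\in A$, and $I[\cdot]$ is an indicator. Let $X(a|x)$ be the set of states that can be reached from $x$ in one or more periods by repeating $a$.

\begin{dfn}[Recurrent state equilibrium \cite{marden}]
A pair $[a,x]$ is an RSE if, for all $y\in X(a|x)$, we have $x\in X(a|y)$ and $a$ is a Nash equilibrium for the payoffs $c_i(\cdot,y)$.
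\end{dfn}

A play \emph{converges} if there are a time $t_0$ and an RSE $[a,x]$ with $x(t_0)=x$ and $a(t)=a$ for all $t\ge t_0$.

Let $\bar P=|A|^{-1}\sum_aP(a;\cdot,\cdot)$. Transient states and recurrent classes always refer to $\bar P$. The set of transient states is $T$ and the set of recurrent classes is $Z$. No action leads out of a recurrent class. A class is \emph{good} if it contains the state of some RSE.

A \emph{policy} is a rule, possibly randomized and history dependent, by which a central controller chooses joint actions. We use one standard fact \cite[Chapter 7]{put}: with finitely many states and actions, some stationary deterministic policy maximizes the probability of reaching a given set, from all initial states at once.

\subsection{Learning in state-based games}

\begin{dfn}[Uncoupled algorithm]
An algorithm is \emph{uncoupled} if the action of agent $i$ is a function of its own payoff function $c_i$, of the history $x(0),a(0),\dots,x(t)$, and of a private random seed. The seeds are independent. An uncoupled algorithm is \emph{informed} if the actions may also depend on $P$.
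\end{dfn}

By independence of the seeds, a finite history $y$ has probability
\begin{equation}\label{eq:product}
\PR[y]=p(y)\prod_{i\in N}w_i(y;c_i).
\end{equation}
Here $p(y)$ is the product of the transition probabilities in $y$, and $w_i(y;c_i)$ is the probability that the seed of agent $i$ produces its actions in $y$. In particular, given any history, the next joint action has a product distribution.

The convergence theorem of \cite[Section 3.3]{lxhc} implies that one uncoupled algorithm, which does not use $P$, converges almost surely from every initial state of every game such that
\begin{description}
\item[(i)] every recurrent class is good;
\item[(ii)] $P(a;x,x)>0$ for all $a$ and $x$.
\end{description}
Without (i), the performance of an algorithm has to be compared with what the dynamics allow.

\begin{dfn}[Guarantee]
Let $\opt(\G,x_0)$ be the largest probability with which a policy brings the state from $x_0$ into a good class. An algorithm has \emph{guarantee} $\rho\in[0,1]$ on a family of games and initial states if
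\[
\PR[\text{the play converges}]\ge\rho\cdot\opt(\G,x_0)
\]
for every member of the family.
\end{dfn}

Under (i) we have $\opt=1$. The benchmark ignores any RSE whose state is transient. No such RSE can be reached in the games used for our negative results, so there $\opt$ is exactly the best convergence probability of a central controller.

\section{Existence of universal learning algorithms}

\subsection{Available information}

We first explain why the agents are given $P$.

\begin{prp}\label{prp:unknown}
Suppose that an uncoupled algorithm does not use $P$ and converges almost surely from every initial state of every game satisfying (i) and (ii). For each $\varepsilon>0$ there are a three-state game satisfying (ii) and an initial state with $\opt=1$ from which the algorithm converges with probability at most $\varepsilon$.
\end{prp}

\begin{proof}
Let $X=\{x_0,x_+,x_-\}$. At $x_0$ and $x_+$ put $c_i=I[a_i=1]$. At $x_-$ put $c_1=I[a_1=a_2]=1-c_2$ and $c_i=0$ for $i>2$, so that no pure Nash equilibrium exists there.

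First let $x_0$ and $x_+$ be absorbing, and let $x_-$ stay or move to $x_+$ with equal probability. Then (i) and (ii) hold. So there is $t_0$ such that, starting at $x_0$, only $\one$ is played from time $t_0$ on with probability at least $1-\varepsilon/2$.

Now let $x_+$ and $x_-$ be absorbing. Let $x_0$ be left with probability $\eta$ in each period, for $x_-$ if $\one$ is played and for $x_+$ otherwise. The only RSE is $[\one,x_+]$, and $\opt=1$. The departure time is independent of the seeds, and until then the agents act as in the first game. Hence $x_+$ is reached with probability at most $\eta t_0+\varepsilon/2$. Take $\eta$ small.
\end{proof}

From now on all algorithms are informed.

\subsection{Reduction to blind play}

\begin{dfn}[Skeleton]
The \emph{skeleton} $S$ of a game with initial state $x_0\in T$ is obtained by discarding the payoffs and shrinking each recurrent class $z\in Z$ to a point, called an \emph{exit}. Every game with skeleton $S$ is a \emph{completion} of $S$. The skeleton is \emph{forced} if there is $\tau<\infty$ such that, under every policy, the expected time spent in $T$ is at most $\tau$.
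\end{dfn}

Let $r_z$ be the largest probability of exit $z$ over all policies. A \emph{blind profile} $\sigma$ is a way of playing on $S$ in which each agent uses the history and its own seed but no payoffs. Write $\PR_\sigma[z]$ for the probability of exit $z$ under $\sigma$, and put
\[
\beta(S)=\sup_\sigma\ \min_{z:\,r_z>0}\ \frac{\PR_\sigma[z]}{r_z}.
\]

\begin{thm}\label{thm:blind}
Let $S$ be a skeleton.
\begin{description}
\item[(1)] Every blind profile $\sigma$ extends to an informed algorithm with guarantee $\min_{z:r_z>0}\PR_\sigma[z]/r_z$ on the completions of $S$.
\item[(2)] Let $S$ be forced, $\varepsilon>0$ and $0\le\delta<1$. For every informed algorithm there is a completion of $S$ with $\opt>0$ and
\[
\PR[\text{the play converges}]\le(\beta(S)+\varepsilon)\cdot\opt.
\]
In this completion every agent has a strictly dominant action at every state, and $P(a;x,x)\ge\delta$ for all $a$ and all recurrent $x$.
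\end{description}
\end{thm}

The proof is in Appendix A. Whether a class is good depends on the payoffs of two agents jointly. If the classes are large, the agents learn almost nothing about this before the state has left $T$.

\begin{cor}\label{cor:universal}
Let $S$ be forced. Some informed algorithm has guarantee one on the completions of $S$ if and only if all policies induce the same distribution of the exit.
\end{cor}

\begin{proof}
If they do, any blind profile has $\PR_\sigma[z]=r_z$ for all $z$, and part (1) applies. Otherwise $\sum_zr_z>1$. Since $\sum_z\PR_\sigma[z]=1$, we get $\beta(S)\le1/\sum_zr_z<1$, and part (2) applies.
\end{proof}

\subsection{A counter example}

\begin{exa}
Let $n=k=2$ and $T=\{x_0\}$. In each period the state leaves $x_0$ with probability $\eta\in(0,1)$, for one of four classes, selected by the joint action of that period. Every $r_z$ equals $1$ and $\beta=1/4$. So for every informed algorithm and every $\varepsilon>0$ there is a game satisfying (ii) in which a central controller converges almost surely, while the algorithm converges with probability at most $1/4+\varepsilon$. This holds however small $\eta$ is.
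\end{exa}

\begin{rem}
Part (2) can fail for skeletons that are not forced. Let $k\ge3$, let all joint actions in $\{1,2\}^n$ keep the state at $x_0$, and let the other joint actions lead to distinct exits. Then $\beta<1$. Yet the agents can exchange their best replies at $x_0$ and attain guarantee one.
\end{rem}

\section{The best guarantee of a learning algorithm}

For $M\ge1$ and $0\le\delta<1$, consider all games with $n$ agents and $k$ actions per agent that have at most $M$ transient states and satisfy $P(a;x,x)\ge\delta$ for all $a$ and $x$. The number of recurrent states and the initial state are arbitrary. Let $\rho(M,\delta)$ be the supremum of the guarantees of informed algorithms on this family. Put
\[
K=k^{n-1},\qquad L=(k^n-1)M+1 .
\]
The geometric distribution $g_\delta(j)=(1-\delta)\delta^j$, $j\ge0$, has entropy
\[
H(\delta)=-\ln(1-\delta)-\frac{\delta\ln\delta}{1-\delta}.
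\]
Since $H'(\delta)=-\ln\delta/(1-\delta)^2$, it increases from $0$ to $\infty$. Define $\delta^*$ by $H(\delta^*)=\ln K$. Then $0<\delta^*<1-1/K$.

\begin{thm}\label{thm:main}
Fix $n,k\ge2$. For all $M\ge1$ and $0\le\delta<1$ we have $\rho(M,\delta)\le1/L$, and the following hold.
\begin{description}
\item[(a)] $(kM)^{-n}\le\rho(M,\delta)\le((k-1)M+1)^{-n}+M\delta$.
\item[(b)] If $\delta<\delta^*$, then $\rho(M,\delta)\le(K/M)^{\alpha}$ for some $\alpha=\alpha(n,k,\delta)>1$. Moreover, $\alpha\to n$ as $\delta\to0$.
\item[(c)] If $\delta>\delta^*$, then $\rho(M,\delta)\ge c_0/L$ for some $c_0=c_0(n,k,\delta)>0$.
\item[(d)] If $\delta\ge1-1/K$, then $\rho(M,\delta)=1/L$.
\end{description}
The upper bounds already hold for games with $\opt=1$ in which every agent has a strictly dominant action at every state.
\end{thm}

The proof is in Appendices B and C. The number $L$ bounds the dimension of the space spanned by the exit distributions, so a shared random choice among at most $L$ policies would serve all exits. To imitate that choice, $n-1$ agents must agree on one of $K$ joint actions at each move of the state, while the last agent may randomize privately. This can take $\ln K$ nats of shared randomness per move, and a holding time supplies at least $H(\delta)$.

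\begin{exa}
For two agents with two actions, $\delta^*\approx0.227$ and the theorem reads as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Self-loop bound & Best guarantee\\
\hline
$\delta=0$ & between $(2M)^{-2}$ and $(M+1)^{-2}$\\
$0<\delta<\delta^*$ & $O(M^{-\alpha})$ for some $\alpha>1$\\
$\delta^*<\delta<1/2$ & $\Theta(1/M)$\\
$1/2\le\delta<1$ & exactly $1/(3M+1)$\\
\hline
\end{tabular}
\end{center}
\end{exa}

\begin{rem}
For deterministic transitions the best guarantee is exactly $((k-1)M+1)^{-n}$. The games that prove the upper bound in (a) are deterministic when $\delta=0$. For the lower bound we use balanced exploration, as in \cite{bjmy}. Take a spanning tree of the reachable part of $T$, directed away from $x_0$, and label each edge with a joint action that realizes it. Let $m(x)$ be the size of the subtree at $x$. Let $m_i(x,e)$ be the total size of the subtrees at those children of $x$ whose label has $i$th coordinate $e$. At $x$, agent $i$ plays $e$ with probability
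\[
\frac{1+(k-1)m_i(x,e)}{1+(k-1)m(x)}.
\]
Along a tree path each numerator is at least the next denominator. So any tree path followed by any joint action has probability at least $((k-1)M+1)^{-n}$, and Theorem~\ref{thm:blind}(1) applies.
\end{rem}

\section{Conclusion}

We have measured what is lost when assumption (i) of \cite{lxhc} is dropped and the recurrent classes may be arbitrarily large. On a forced skeleton, informed agents with unlimited memory can do no better in the worst case than to guess the class. With $M$ transient states the best guarantee is known exactly for $\delta\ge1-k^{1-n}$, and its order in $M$ changes at $\delta^*$. Three questions are left open: the order at $\delta=\delta^*$, the exact exponent for $0<\delta<\delta^*$, and the gap of a factor at most $(k/(k-1))^n$ at $\delta=0$ for stochastic transitions.

\appendix
\section*{Appendix}

\section{The proof of Theorem \ref{thm:blind}}

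\emph{Part (1).} The agents follow $\sigma$ until a recurrent class is entered. Each agent then uses actions $1$ and $2$ to spell out the set of pairs $[a,x]$ at which it is best replying. The state stays in the class meanwhile. Since $P$ is known, all agents now know all RSEs. If the class is good, they take its first RSE $[a^*,x^*]$ in a fixed order, steer the state to $x^*$, and repeat $a^*$. The steering succeeds almost surely because $\bar P$ is irreducible on the class. So the convergence probability is at least $\sum_{z\text{ good}}\PR_\sigma[z]$, whereas $\opt\le\sum_{z\text{ good}}r_z$.

\medskip
\emph{Part (2).} Choose an integer $s$, and then an integer $q\ge2$, so large that
\begin{equation}\label{eq:sq}
\sqrt{\frac{\tau\ln|A|}{s}}+\frac{|Z|s}{q}\le\varepsilon\min_{z:\,r_z>0}r_z .
\end{equation}

\emph{Step 1: the games.} Replace each exit $z$ by a cycle through the states $(z,j,l)$, where $1\le j\le s$ and $1\le l\le q$. The cycle is entered at $(z,1,1)$. Under $\one$ these states are absorbing. Under any other joint action the state stays with probability $\delta$ and otherwise advances along the cycle.

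Let $u=(u_{zj})$ and $v=(v_{zj})$ be arrays with entries in $\{1,\dots,q\}$. In the game $\G_{u,v}$ an agent receives $1$ for its preferred action and $0$ for any other. At $(z,j,l)$, agent 1 prefers action $1$ if $u_{zj}=l$ and action $2$ otherwise. Agent 2 does the same with $v$. In all remaining cases the preferred action is $1$.

Under any $a\ne\one$ the whole cycle is visited, and the dominant action of agent 1 is not constant on it. So the RSEs in class $z$ are exactly the pairs $[\one,(z,j,l)]$ with $u_{zj}=v_{zj}=l$. Thus $z$ is good if and only if $u_{zj}=v_{zj}$ for some $j$.

\emph{Step 2: independent payoffs give a blind profile.} Draw all entries of $u$ and $v$ independently and uniformly, and run the algorithm on $\G_{u,v}$. Call the resulting law $\Q$. Let $Y$ be the history up to the exit, which is almost surely finite. Only agent 1 uses $u$ and only agent 2 uses $v$, so these arrays can be regarded as parts of their seeds. Hence $Y$ has the law of a blind profile, and we can fix $z$ with
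\[
r_z>0,\qquad\Q[\text{exit }z]\le\beta(S)r_z .
\]

\emph{Step 3: some coordinate is hardly revealed.} Let $\mathcal I$ denote mutual information under $\Q$. Given the past and the current joint action, a state transition carries no information about $(u,v)$. A joint action carries at most $\ln|A|$. The chain rule therefore gives
\[
\mathcal I(u,v;Y)\le\sum_{t\ge0}\Q[x(t)\in T]\ln|A|\le\tau\ln|A|.
\]
The entries of $u$ and $v$ are independent, so their individual informations sum to at most $\mathcal I(u,v;Y)$. Fix $j$ with
\[
\mathcal I(u_{zj};Y)+\mathcal I(v_{zj};Y)\le\frac{\tau\ln|A|}{s}.
\]
For a value $y$ of $Y$ put $f_y(l)=q\,\Q[u_{zj}=l\mid y]$ and $f'_y(l)=q\,\Q[v_{zj}=l\mid y]$. The total variation distances of these two posteriors from the uniform law are
\[
d(y)=\frac1q\sum_l(1-f_y(l))_+,\qquad d'(y)=\frac1q\sum_l(1-f'_y(l))_+ .
\]
By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
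\mathbf E_\Q[d(Y)+d'(Y)]\le\sqrt{\tfrac12\mathcal I(u_{zj};Y)}+\sqrt{\tfrac12\mathcal I(v_{zj};Y)}\le\sqrt{\frac{\tau\ln|A|}{s}} .
\end{equation}

\emph{Step 4: an equilibrium is planted there.} Let $\Q'$ be $\Q$ conditioned on $u_{zj}=v_{zj}$, an event of probability $1/q$. By \eqref{eq:product}, $u$ and $v$ are independent under $\Q$ given $Y=y$. For $f,f'\ge0$ we have
\[
ff'\ge\min(f,1)\min(f',1)\ge1-(1-f)_+-(1-f')_+ .
\]
Consequently
\[
\frac{\Q'[y]}{\Q[y]}=\frac1q\sum_lf_y(l)f'_y(l)\ge1-d(y)-d'(y).
\]
Multiply by $\Q[y]$, sum over the histories that end in an exit other than $z$, and use \eqref{eq:pinsker}. This gives
\[
\Q'[\text{exit }z]\le\beta(S)r_z+\sqrt{\frac{\tau\ln|A|}{s}} .
\]
Under $\Q'$, some class other than $z$ is good with probability at most $|Z|s/q$. The play can converge only if the class entered is good. By \eqref{eq:sq}, it converges with $\Q'$-probability at most $(\beta(S)+\varepsilon)r_z$. The same bound therefore holds for some fixed $(u,v)$ with $u_{zj}=v_{zj}$. In that game $z$ is good, so $\opt\ge r_z$. \hfill$\Box$

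\section{Some lemmas used in the proof of Theorem \ref{thm:main}}

The \emph{route} of a play is the sequence $x_0,a^1,x_1,a^2,x_2,\dots$ that remains when the periods in which the state does not move are deleted. Thus $x_l\ne x_{l-1}$, and $a^l$ is the joint action under which the $l$th move took place. The periods spent at $x_l$, up to and including the next move, form a \emph{stay}.

A \emph{plan} $\pi$ assigns to each finite route $h$ ending at a state $x\in T$ a distribution $\pi(\cdot|h)$ on $\{a:P(a;x,x)<1\}$. This need not be a product distribution. For a route $h$ with $t$ moves and prefixes $h_0,\dots,h_t=h$, put
\[
\PR_\pi[h]=\prod_{l=1}^t\pi(a^l|h_{l-1})\,\frac{P(a^l;x_{l-1},x_l)}{1-P(a^l;x_{l-1},x_{l-1})}.
\]
Let $\PR_\pi[z]$ be the sum of these numbers over the routes ending in $z$. The first lemma provides a good plan, and the next two turn plans into blind profiles.

\begin{lem}\label{lem:spanner}
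Every skeleton with $|T|\le M$ has a plan $\pi$ with $\PR_\pi[z]\ge r_z/L$ for all $z$.
\end{lem}

\begin{proof}
For each $z$ take a stationary deterministic policy $\varphi_z$ that maximizes the probability of exit $z$ from every state. At states from which $z$ is unreachable, let it use an action that shortens the graph distance to $Z$ with positive probability. Then $\varphi_z$ exits with positive probability from every state, and hence in finite expected time.

Let $\mu(x,a)$ be the expected number of periods in which such a policy plays $a$ at $x\in T$. Then
\[
\sum_a\mu(y,a)-\sum_{x,a}\mu(x,a)P(a;x,y)=I[y=x_0]\qquad(y\in T).
\]
The left sides are linearly independent. Indeed, the columns $(x,\varphi_z(x))$ form the identity minus the transposed transition matrix of $\varphi_z$ on $T$, which is invertible. The $|T|-1$ equations with $y\ne x_0$ are homogeneous. So the vectors $\mu$ of all the $\varphi_z$ lie in one subspace of dimension $|A||T|-|T|+1\le L$. The exit distribution is a linear function of $\mu$. Hence the exit distributions of the $\varphi_z$ span a space of dimension $m\le L$.

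Among these distributions choose a basis with the largest absolute determinant, in fixed coordinates on that space. This is a barycentric spanner \cite{ak08}. Let $\varphi^1,\dots,\varphi^m$ be the corresponding policies. By Cramer's rule, the exit distribution of each $\varphi_z$ has coefficients in $[-1,1]$ in this basis. Therefore
\[
r_z=\PR_{\varphi_z}[z]\le\sum_{j=1}^m\PR_{\varphi^j}[z].
\]
Among the $\varphi^j$ consistent with $h$, let $\pi(a|h)$ be the fraction that play $a$ next. If none is consistent, choose $\pi(\cdot|h)$ arbitrarily. Then $\PR_\pi[z]=m^{-1}\sum_j\PR_{\varphi^j}[z]\ge r_z/L$.
\end{proof}

Below, a joint action is written $a=(b,e)$. Here $b$ is one of the $K$ joint actions of agents $1,\dots,n-1$, and $e\in A_n$. For a measure $p$ on $A$ we write $p(b)=\sum_ep(b,e)$, and $|p|$ is its total mass.

\begin{lem}\label{lem:exact}
Suppose that $P(a;x,x)\ge1-1/K$ for all $a$ and all $x\in T$. For every plan $\pi$ there is a blind profile $\sigma$ with $\PR_\sigma[z]=\PR_\pi[z]$ for all $z$.
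\end{lem}

\begin{proof}
Consider the stay at $x$ that follows the route $h$. Put $\eta_a=1-P(a;x,x)\le1/K$ and $p_0=\pi(\cdot|h)$. Given $p_t$, let $b_t$ be the first maximizer of $p_t(b)$. In period $t$ of the stay the first $n-1$ agents play $b_t$, and agent $n$ draws $e$ afresh with probability $p_t(b_t,e)/p_t(b_t)$. Define
\[
p_{t+1}(a)=p_t(a)\Big(1-I[b=b_t]\,\frac{\eta_a|p_t|}{p_t(b_t)}\Big),\qquad a=(b,e).
\]
This is nonnegative because $p_t(b_t)\ge|p_t|/K$.

By induction, $|p_t|$ is the probability that the stay reaches period $t$, and $p_t(a)-p_{t+1}(a)$ is the probability that it ends in that period under $a$. Since $0<\eta_a<1$ on the support of $p_0$, the mass $|p_t|$ is positive and tends to $0$. So the stay ends under $a$ with probability $p_0(a)$. Every route therefore has the same probability as under $\pi$.
\end{proof}

For smaller $\delta$ a single stay may not supply enough randomness. The next construction saves randomness from one stay to the next.

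\begin{lem}\label{lem:entropy}
Let $\delta>\delta^*$. There is $c_0=c_0(n,k,\delta)>0$ with the following property. If $P(a;x,x)\ge\delta$ for all $a$ and all $x\in T$, then for every plan $\pi$ there is a blind profile $\sigma$ with $\PR_\sigma[z]\ge c_0\PR_\pi[z]$ for all $z$.
\end{lem}

\begin{proof}
\emph{Constants.} Fix $\gamma$ with $\ln K<\gamma<H(\delta)$. For $\theta>0$ the sum
\[
\sum_jg_p(j)^{1+\theta}=\frac{(1-p)^{1+\theta}}{1-p^{1+\theta}}
\]
decreases in $p$, since its logarithmic derivative has the sign of $p^\theta-1$. At $p=\delta$ its logarithm is $-\theta H(\delta)+o(\theta)$ as $\theta\to0$. So we can fix $\theta>0$ with
\begin{equation}\label{eq:renyi}
\sum_jg_p(j)^{1+\theta}\le e^{-\gamma\theta}\qquad\text{for all }p\in[\delta,1).
\end{equation}
Put $D=K/(1-Ke^{-\gamma})$, and fix an integer $\ell$ with $(1+\delta)^\ell\ge2^{1+1/\theta}(D+1)$.

\emph{Records.} In the first $\ell$ periods all agents play uniformly at random. For $\omega_0\in A^\ell$, let $\nu(\omega_0)$ be the probability that $\omega_0$ is played and the state does not move. With $p_a=P(a;x_0,x_0)$, the largest of these probabilities is
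\[
\nu^*=(\max_ap_a/|A|)^\ell\ge(\delta/|A|)^\ell .
\]
Their sum is $(\sum_ap_a/|A|)^\ell\ge(1+\delta)^\ell\nu^*$.

After this opening, the agents will keep their joint action fixed during each stay. A \emph{record} for a route $h$ with $t$ moves is a tuple $\omega=(\omega_0,j_1,\dots,j_t)$. Here $j_l$ is the number of self-loops in the stay that ends with the $l$th move, not counting the opening. All agents observe the record. Its \emph{mass} is
\[
\nu_h(\omega)=\nu(\omega_0)\prod_{l=1}^tg_{p_l}(j_l),\qquad p_l=P(a^l;x_{l-1},x_{l-1}).
\]
Records of large mass cannot be divided finely among the actions, so we discount them. Put
\[
\epsilon_t=2^{1/\theta}\nu^*e^{-\gamma t},\qquad\psi_t(y)=y\big(1-(y/\epsilon_t)^\theta\big)_+ ,
\]
and call $\psi_t(\nu_h(\omega))$ the \emph{value} of $\omega$. Clearly $\psi_t(y)\le\min(y,\epsilon_t)$. For $p\in[\delta,1)$,
\begin{equation}\label{eq:sub}
\sum_j\psi_{t+1}(y\,g_p(j))\ge\psi_t(y).
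\end{equation}
Indeed, the left side is nonnegative, and by \eqref{eq:renyi} it is at least $y-y^{1+\theta}\epsilon_{t+1}^{-\theta}e^{-\gamma\theta}=y-y^{1+\theta}\epsilon_t^{-\theta}$.

\emph{Allocation of records.} For a route with joint actions $a^l=(b^l,e^l)$, let $w(h)=\prod_l\pi(b^l|h_{l-1})$. For each route $h$ with $t$ moves and $\PR_\pi[h]>0$, we construct a set $E_h$ of records such that
\begin{equation}\label{eq:inv}
\text{the total value of }E_h\text{ is at least }\epsilon_0w(h)+D\epsilon_t .
\end{equation}
For $t=0$ take all $\omega_0$. Since $\psi_0(y)\ge y/2$ for $y\le\nu^*$, their total value is at least $(1+\delta)^\ell\nu^*/2\ge(D+1)\epsilon_0$.

Suppose that $E_h$ is given and $h$ ends in $T$. Treat the $b$ with $\pi(b|h)>0$ in turn. Move unused records of $E_h$ into a set $E_{h,b}$, one at a time in a fixed enumeration, until its value reaches
\[
\epsilon_0w(h)\pi(b|h)+D\epsilon_{t+1}.
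\]
Each target is overshot by less than $\epsilon_t$, and $K(D\epsilon_{t+1}+\epsilon_t)=D\epsilon_t$. So by \eqref{eq:inv} the unused value strictly exceeds the target at the start of each turn, and every target is reached. For $h'=(h,(b,e),x')$, let $E_{h'}$ consist of all extensions of the records in $E_{h,b}$ by one entry. By \eqref{eq:sub}, it satisfies \eqref{eq:inv}.

\emph{The profile.} Suppose that the opening ends without a move, or a later stay begins, with route $h$ and record $\omega\in E_{h,b}$. The sets $E_{h,b}$ are disjoint, so all agents know $b$. The first $n-1$ agents play $b$, and agent $n$ draws $e$ with probability $\pi(b,e|h)/\pi(b|h)$. They repeat $(b,e)$ until the state moves. In all other situations they play $\one$.

For $\omega\in E_h$, the route $h$ occurs together with the record $\omega$ with probability $\nu_h(\omega)\PR_\pi[h]/w(h)$. Mass is at least value, so \eqref{eq:inv} shows that $h$ has probability at least $\epsilon_0\PR_\pi[h]$. Sum over the routes ending in $z$, and take $c_0=(\delta/|A|)^\ell\le\epsilon_0$.
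\end{proof}

The last lemma gives the upper bounds below the threshold.

\begin{lem}\label{lem:tree}
Let $C\subsetneq A$ with $|C|\ge2$, and let $0<\theta<1$ and $0<\lambda<|C|$. Suppose that every product distribution $p$ on $A$ satisfies
\begin{equation}\label{eq:tree}
\sum_{a\in A}\big(\delta p(a)\big)^{1-\theta}+\frac1\lambda\sum_{a\in C}\big((1-\delta)p(a)\big)^{1-\theta}\le1 .
\end{equation}
Then $\rho(M,\delta)\le(|C|/M)^\alpha$, where $\alpha=(1-\log_{|C|}\lambda)/(1-\theta)$.
\end{lem}

\begin{proof}
The claim is trivial if $M<|C|$. Otherwise let $d=\lfloor\log_{|C|}M\rfloor$. Take the complete tree of depth $d$, rooted at $x_0$, in which the children of each inner node are indexed by $C$. Its inner nodes, fewer than $|C|^d\le M$, form $T$. The exits are the leaves and one extra point. At an inner node the state stays with probability $\delta$. Otherwise it moves to child $a$ if $a\in C$, and to the extra exit if $a\notin C$. This skeleton is forced, and every $r_z$ equals $1$.

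Fix a blind profile $\sigma$. Give a history $y$ that ends at depth $j$ of the tree the weight $\PR_\sigma[y]^{1-\theta}\lambda^{-j}$. If $y$ ends at an inner node, the next joint action has a product distribution by \eqref{eq:product}. So by \eqref{eq:tree}, the one-period extensions of $y$ within the tree have total weight at most that of $y$. The initial history has weight $1$. Hence the histories that end on arrival at a leaf have total weight at most $1$. Since $t\mapsto t^{1-\theta}$ is subadditive,
\[
\sum_{z\text{ leaf}}\PR_\sigma[z]^{1-\theta}\le\lambda^d .
\]
Some leaf therefore has
\[
\PR_\sigma[z]\le(\lambda/|C|)^{d/(1-\theta)}=|C|^{-\alpha d}\le(|C|/M)^\alpha.
\]
Apply Theorem~\ref{thm:blind}(2).
\end{proof}

\section{The proof of Theorem \ref{thm:main}}

If the initial state is recurrent, the procedure in the proof of Theorem~\ref{thm:blind}(1) has guarantee one. So for a lower bound it suffices to give a blind profile on each skeleton of the family. For an upper bound, Theorem~\ref{thm:blind}(2) reduces the task to bounding $\beta(S)$ for one forced skeleton of the family. All skeletons used for this purpose have $r_z=1$ for every $z$, which gives the last sentence of the theorem.

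\medskip
\emph{The bound $1/L$.} Let $T=\{1,\dots,M\}$ and $x_0=1$. In each period the state stays with probability $\delta$. Otherwise it moves from $x$ to $x+1$ if $a=\one$ and $x<M$, and each remaining pair $(x,a)$ leads to an exit of its own. Call this skeleton the comb. It is forced and has $L$ exits, all with $r_z=1$. Hence $\beta\le1/L$.

\medskip
\emph{Parts (c) and (d).} Apply Lemma~\ref{lem:entropy} or Lemma~\ref{lem:exact}, respectively, to the plan of Lemma~\ref{lem:spanner}.

\medskip
\emph{Part (a), upper bound.} Fix a blind profile on the comb. Consider the history in which $\one$ is always played and no self-loop occurs. The seed of agent $i$ determines the first state $x$ of this history at which it would play some $e\ne1$. Give the agent the label $(x,e)$, or the label $(M,1)$ if there is no such state. There are $(k-1)M+1$ labels. Let $y_i$ be the distribution of the label of agent $i$.

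With probability at least $1-M\delta$, independently of the seeds, the state is not held in any of the first $M$ periods. In that case the exit of the pair $(x,(e,\dots,e))$ is taken exactly when all agents have the label $(x,e)$. So this exit has probability at most $\prod_iy_i(x,e)+M\delta$. By the inequality of arithmetic and geometric means,
\[
\sum_{(x,e)}\prod_iy_i(x,e)^{1/n}\le1 .
\]
Hence one of the products is at most $((k-1)M+1)^{-n}$.

\medskip
\emph{Part (a), lower bound.} For $x\in T$, let $R_x(y)$ be the largest probability of reaching $x$ from $y$, with $R_x(x)=1$ and $R_x=0$ on exits. Let $\varphi_x$ be a stationary deterministic policy attaining it. Let $\varphi_{x,a}$ play $a$ at $x$ and agree with $\varphi_x$ elsewhere.

Under any policy, the probability that $a$ is played at $x$ in at least $j\ge1$ periods is at most
\[
R_x(x_0)\Big(\sum_yP(a;x,y)R_x(y)\Big)^{j-1},
\]
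with equality for $\varphi_{x,a}$. So $\varphi_{x,a}$ maximizes the expected number of such periods. It therefore also maximizes the probability of entering $z$ from $x$ under $a$, which is that expectation times $P(a;x,z)$. Splitting the event of exit $z$ according to its last step gives
\[
r_z\le\sum_{x\in T}\sum_{a\in A}\PR_{\varphi_{x,a}}[z].
\]
Let each agent $i$ draw $(x^i,e^i)$ uniformly from $T\times A_i$. It plays $e^i$ at $x^i$ and its own coordinate of $\varphi_{x^i}$ elsewhere. For each $(x,a)$, the event that $(x^i,e^i)=(x,a_i)$ for all $i$ has probability at least $(kM)^{-n}$, and on it the agents follow $\varphi_{x,a}$. These events are disjoint, so exit $z$ has probability at least $(kM)^{-n}r_z$.

\medskip
\emph{Part (b).} Fix $\gamma$ with $H(\delta)<\gamma<\ln K$, and let
\[
C=\{a\in A:\ a_1+\dots+a_n\equiv0\pmod k\},\qquad|C|=K .
\]
No two members of $C$ differ in exactly one coordinate. So a product distribution supported in $C$ is a point mass.

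Let $\Pi$ be the compact set of product distributions, and let $F(\theta,p)$ be the left side of \eqref{eq:tree} with $\lambda=e^{\gamma\theta}$. Both $F$ and $\partial_\theta F$ are continuous on $[0,\frac12]\times\Pi$, because $t^{1-\theta}\ln t\to0$ uniformly as $t\to0$. We have
\[
F(0,p)=1-(1-\delta)\,p(A\setminus C)\le1,
\]
with equality only at the point masses on $C$. At each of those,
\[
\partial_\theta F(0,p)=(1-\delta)\big(H(\delta)-\gamma\big)<0 .
\]
So there are $\theta_1>0$ and an open neighbourhood $U$ of these point masses such that $\partial_\theta F<0$ on $[0,\theta_1]\times U$. Hence $F\le1$ there. On the compact set $\Pi\setminus U$, the maximum of $F(0,\cdot)$ is below $1$. By uniform continuity, \eqref{eq:tree} holds on all of $\Pi$ for some $\theta\in(0,\frac12]$. Lemma~\ref{lem:tree} gives the bound with
\[
\alpha=\frac{1-\theta\gamma/\ln K}{1-\theta}>1 .
\]

For small $\delta$, take instead $C=\{(e,\dots,e):1\le e\le k\}$ and $1-\theta=1/n$. Concavity gives $\sum_{a\in A}p(a)^{1/n}\le|A|^{1-1/n}=K$. The inequality of arithmetic and geometric means gives $\sum_{a\in C}p(a)^{1/n}\le1$. So \eqref{eq:tree} holds with $\lambda=(1-K\delta^{1/n})^{-1}$. Since $k\le K$, Lemma~\ref{lem:tree} gives the bound with $\alpha=n(1-\log_k\lambda)$, which tends to $n$ as $\delta\to0$. \hfill$\Box$

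\end{document}
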